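# Best Arm Identification under Any Convex Class of Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Shifting Means model of Zierahn et al. (2026), an adversary adds a common shift to the means of all arms. The sample complexity is known when the shifts are bounded round by round and arms can be changed at will. For Gaussian noise, we characterize it for every compact convex class of shift sequences and under general restrictions on the sampling schedule. The answer is one number $V$: the reciprocal of the least Fisher information that a random shift from the class leaves to the best schedule. For two arms and any horizon, the smallest identifiable gap is $\sqrt V$ up to universal constants. This holds for schedules drawn in advance and, with the corresponding notion of information, for fully adaptive sampling. For $K$ arms with small gaps and small $\delta$, the experiment must be repeated $\Theta(V\sum_a\Delta_a^{-2}\ln\frac1\delta)$ times. The proof turns any hard prior into a smooth one without leaving the class. As the noise vanishes, $1/(4V)$ becomes a Dirichlet eigenvalue of the class. We evaluate $V$ in three settings. In particular, under any shifts bounded by $U\ge\sigma$, a single randomly timed switch in $n$ rounds determines the gap to accuracy of order $U/\ln^{3/2}n$, which is optimal.

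## 1 Introduction

In best arm identification (BAI), a learner samples $K$ arms and must name the one with the largest mean, with error probability at most $\delta$. The classical theory assumes that the means do not move (Even-Dar et al., 2006; Garivier and Kaufmann, 2016). In the Shifting Means model of Zierahn et al. (2026), only the gaps are fixed, and an adversary moves all means together. They show that if the means stay in $[-U,U]$ and the noise has variance proxy $\sigma^2$, the problem behaves like a stationary one with variance $\sigma^2+U^2$.

That result covers one kind of knowledge about the shifts and one kind of experiment. An experimenter may instead know that the trend is monotone, or smooth, or small on average with occasional spikes. She may also be unable to randomize in every round: prices can be changed only so often, and a product is launched only once. We ask what replaces $\sigma^2+U^2$ in general.

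The lower bound of Zierahn et al. suggests a candidate. It draws the shifts from the distribution with the least Fisher information on an interval, and the same recipe gives a lower bound for any class of shift sequences. There is little reason to expect this bound to be tight. Cramér–Rao bounds are normally attained only in the limit of many independent observations, whereas here the whole experiment is one observation of a high-dimensional vector. We prove that for convex classes it is always tight, up to a universal constant.

**Contributions.**

1. For two arms, any horizon, any compact convex class of shifts and any menu of schedules, we determine the smallest identifiable gap up to universal constants. We do so for fully adaptive sampling (Theorems 3 and 9) and for schedules drawn in advance, where the size of the gap need not be known (Theorems 4 and 9). The main tool is a dimension-free smoothing lemma (Lemma 2).

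2. For $K$ arms we give a $\delta$-correct strategy with a non-asymptotic guarantee (Theorem 5), and matching lower bounds (Theorem 10).

3. We identify the low-noise limit of $V$ with a Dirichlet eigenvalue (Theorem 6). The raised cosine of Zierahn et al. is the one-dimensional case.

4. We obtain tight rates for shifts that are bounded only on average, for monotone shifts with $m$ switches, and for bounded shifts with $m$ switches (Theorem 8). Each rate requires only a Fisher information calculation. In the first setting, linear estimators lose a factor of nearly $\sqrt n$ (Lemma 1).

**Limitations.** Our noise is Gaussian, while Zierahn et al. allow sub-Gaussian noise. The class and the noise level are known. Our strategies come from a minimax theorem, we do not claim that they are efficient, and the constants are large. The fully adaptive result concerns two arms and a gap of known size. The lower bound that sums over all arms needs sufficiently small gaps. We report no experiments.

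**Related Work.** Bounded common shifts are also studied as semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018), with BAI guarantees due to Kim et al. (2025) and Kim (2026). Randomized designs for structured nuisance classes have been optimized for linear estimators (Wu, 1981; Kallus, 2018). For a fixed design and a convex class, linear estimators are nearly minimax (Donoho, 1994). Lemma 1 shows that this fails once the design is random.

Least Fisher information goes back to Huber (1964), where it gives the minimax asymptotic variance for i.i.d. samples. The cosine prior appears in bounded normal mean estimation (Bickel, 1981). Our upper bounds differ from these results in holding for a single observation, uniformly in the dimension. The smoothing lemma draws on three classical devices: extracting a two-point component from a distribution (McDonald, 1979), smoothness of random sign series (Jessen and Wintner, 1935), and an inequality of Glaeser (1963). Bobkov et al. (2014) bound the Fisher information of convolutions on the line. For adaptive sampling we use a version of the coupling of interactive systems of Lanzenberger and Maurer (2020).

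Our example with few switches has two close relatives. For regret with switching costs, Dekel et al. (2014) introduced the multi-scale random walk that we use as a prior. Gan (2026) found the exact rate $(T/\ln T)^{2/3}$, which corresponds to a gain of $\ln^2$ per switch when gaps may vary. With fixed gaps we find $\ln^3$. In private continual counting, Bairaktari et al. (2026) proved that error $\ln^{3/2}n$ is necessary; see also Harrison and Leeman (2026). Our rate for one switch is the statistical counterpart of their theorem, and we take from their proof the idea of telescoping subtree maxima. The same cube of a logarithm governs small balls of the Brownian sheet (Talagrand, 1994).

**Outline of the paper.** Section 2 defines the model and $V$. Section 3 shows why two simpler approaches fail. Section 4 contains the upper bounds and the examples, Section 5 the lower bounds, and Section 6 open questions. Proofs are in the appendices.

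## 2 Setup and Notation for Convex Shift Classes

Time is divided into *epochs* of $n$ rounds. Fix a noise level $\sigma>0$ and a nonempty compact convex set $\mathcal S\subset\mathbb R^n$, the *shift class*. In round $t$ of epoch $i$, the learner plays $A_{i,t}\in[K]$ and observes
$$X_{i,t}=B_{i,t}-\Delta_{A_{i,t}}+\sigma\varepsilon_{i,t},$$
where the $\varepsilon_{i,t}$ are independent standard normal variables. Write $\mathbf 1$ for the all-ones vector.

**Assumption 1.**

- (a) The gaps $\Delta_a\ge0$ are fixed, and exactly one arm $a^*$ has gap zero.
- (b) For every epoch $i$ and arm $a$, the sequence of means $B_i-\Delta_a\mathbf 1$ lies in $\mathcal S$.
- (c) The shift $B_i$ may depend on all earlier epochs. Given these, it is independent of the noise and of the learner's randomization in epoch $i$.

Taking $n=1$ and $\mathcal S=[-U,U]$ gives Shifting Means with Gaussian noise. At the other extreme, a single epoch is an experiment of arbitrary length, with an arbitrary convex constraint on the whole trajectory. A strategy is *$\delta$-correct* if, on every instance, it stops and recommends a wrong arm with probability at most $\delta$.

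**Schedules.** A schedule for two arms is a vector $s\in\{\pm1\}^n$. The permitted schedules form a *menu* $\mathcal D$, which contains $\mathbf 1$ and is closed under negation. An example is the set $\mathcal D_m$ of schedules with at most $m$ sign changes, or *switches*. A schedule for $K$ arms is permitted if every assignment of signs to the arms turns it into a member of $\mathcal D$.

With two arms, one epoch takes the form
$$X=B+\theta s+\sigma\varepsilon,\qquad B\in\mathcal S,\quad s\in\mathcal D,\quad\theta\in\mathbb R. \tag{1}$$
Here $B$ is the average of the two sequences of means and $2\theta$ is their difference. We take (1) as the definition of the one-epoch problem.

A *committed* learner draws the schedule at the start of each epoch, using all earlier epochs. An *adaptive* learner draws a *policy* instead. This is a measurable map $s(\cdot):\mathbb R^n\to\mathcal D$ whose $t$-th coordinate depends only on the first $t-1$ observations.

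**Effective variance.** For a prior $\nu$ on $\mathcal S$, let $q_\nu$ be the density of $B+\sigma\varepsilon$ with $B\sim\nu$. Let $\partial_s$ be the derivative in direction $s$. The Fisher information of a schedule and of a policy are
$$I_s(q)=\int\frac{(\partial_sq)^2}{q}\,dx,\qquad I_{s(\cdot)}(q)=\sum_{s\in\mathcal D}\int_{\{x:\,s(x)=s\}}\frac{(\partial_sq)^2}{q}\,dx .$$
Define $V$ and $V^{\rm ad}$ by
$$\frac1V=\inf_\nu\max_{s\in\mathcal D}I_s(q_\nu),\qquad\frac1{V^{\rm ad}}=\inf_\nu\sup_{s(\cdot)}I_{s(\cdot)}(q_\nu). \tag{2}$$
A point mass $\nu$ gives information $n/\sigma^2$ to every policy, so $\sigma^2/n\le V^{\rm ad}\le V$.

Throughout, $c$, $C$ and the constants hidden in $\lesssim$ and $\asymp$ are positive and universal. They do not depend on $n$, $K$, $\sigma$, $\mathcal S$ or $\mathcal D$.

## 3 Linear Estimators and Local Arguments Fail

Importance weighting is linear in the rewards. In model (1), call $\langle v,X\rangle$ a *linear estimator* if the pair $(s,v)$ is drawn in advance and $\langle v,s\rangle=1$. Equal importance weights correspond to $v=s/n$. Consider shifts that are bounded on average:
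$$\mathcal S_1=\Big\{B:\ \sum_t|B_t|\le nU\Big\}.$$

**Lemma 1.** *For every linear estimator there is a $B\in\mathcal S_1$ on which its error is at least $cU/\ln(en)$ with probability at least $1/3$.*

The proof is in Appendix A. We will see that the optimal error is of order $(\sigma+U)/\sqrt n$.

One might instead apply a minimax theorem to (2) and estimate $\theta$ from the resulting score function. This controls only infinitesimal changes of $\theta$. It also makes no use of convexity, and without convexity our theorem is false.

To see this, let $n=1$, $\mathcal S=\{-U,U\}$ and $\sigma\le U/\pi$. Choose a multiple $\omega$ of $\pi/U$ in $[1/\sigma,2/\sigma]$. Lemma 7 below, applied to $\sin(\omega(x-U))$, gives $V\lesssim\sigma^2$. Yet when $B$ is uniform on $\mathcal S$, the learner sees $\theta\pm U$ with a fair sign, plus noise. No estimator then has error below $U$ with probability $2/3$ for all $\theta$.

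## 4 Design and Sample Complexity Analysis

### 4.1 From Hard Priors to Smooth Priors

A prior with little Fisher information makes the problem hard. We need the converse: if the problem is hard, then some prior has little Fisher information. Hardness by itself yields only the following coarse property.

Call a random vector $Y$ *$(r,\delta)$-ambiguous* if for each $s\in\mathcal D$ it has a representation in law
$$Y\overset{d}{=}H_s+\zeta L_s\,s,\qquad\mathbb P(|L_s|\ge r)\ge\delta, \tag{3}$$
where $\zeta$ is a fair sign independent of $(H_s,L_s)\in\mathbb R^n\times\mathbb R$. Call the representations *non-anticipating* if, for each $0\le t\le n$, the law of $(L_s,H_{s,1},\dots,H_{s,t})$ depends on $s$ only through $s_1,\dots,s_t$.

**Lemma 2 (Smoothing).** *If $B+\sigma\varepsilon$ is $(r,\delta)$-ambiguous for some prior on $\mathcal S$, then $V\ge c\,\delta^2r^2$. If the representations are non-anticipating, then also $V^{\rm ad}\ge c\,\delta^2r^2$.*

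The obvious ways to smooth a prior do not work. Isotropic noise leaves $\mathcal S$ by an amount that grows with the dimension. Noise along $s$ requires knowing $s$, which the adversary does not.

We instead smooth the prior with copies of itself, taking a weighted average of independent copies in which about $(j+1)/\delta$ copies have weight proportional to $2^{-j}$. By convexity the average stays in $\mathcal S$, and its law does not depend on $s$. For each $s$, however, (3) reveals inside it a sum of independent signs along $s$ at every small scale. Such a sum has a smooth density. Appendix B gives the proof.

### 4.2 The Oracle Strategy for Known Gaps

Suppose first that only the sign of $\theta$ is unknown.

**Theorem 3.** *Let $\delta\in(0,1)$ and $h\ge C\sqrt{V^{\rm ad}}/\delta$. In model (1) with $\theta\in\{-h,h\}$, some adaptive learner identifies the best arm with probability at least $1-\delta$ for every $B\in\mathcal S$.*

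If no such learner existed, a minimax theorem would give one prior that confuses every policy. A backward induction turns this confusion into non-anticipating representations (3), which contradicts Lemma 2. The details are in Appendix C.

### 4.3 The Strategy for Unknown Gaps

A committed learner need not know the size of the gap. Call $f:\mathbb R^n\to\mathbb R$ *equivariant along $s$* if it is measurable and $f(x+\theta s)=f(x)+\theta$ for all $x$ and $\theta$.

**Theorem 4.** *For every $\delta\in(0,1)$ there is a finitely supported distribution over pairs $(s,f)$, with $s\in\mathcal D$ and $f$ equivariant along $s$, such that in model (1)*
$$\mathbb P\big(|f(X)-\theta|>C\sqrt V/\delta\big)\le\delta\qquad\text{for all }\theta\in\mathbb R\text{ and }B\in\mathcal S.$$

Equivariance lets us combine epochs without accumulating bias. Take the distribution of Theorem 4 for $\delta=1/2$, and let $r=2C\sqrt V$. A *duel* of arm $a$ against arm 1 uses one epoch. Draw $(s,f)$, a fair sign $\zeta$, and a uniform variable $\eta\in[-2r,2r]$, all independently. Play $a$ in the rounds with $\zeta s_t=1$ and arm 1 in the others, and output $\zeta f(X)+\eta$. Whatever the shifts, the output is symmetric around $(\Delta_1-\Delta_a)/2$. We feed the duels into successive elimination (Even-Dar et al., 2006).

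> **Algorithm 1: Duels for Convex Shifts**
>
> Start with all arms active. For $k=0,1,2,\dots$:
>
> 1. Let $N_k$ be the smallest odd integer that is at least $32\cdot4^k\ln(4K(k+1)^2/\delta)$.
> 2. For each active arm $a$, run $N_k$ duels against arm 1, and let $\hat\theta_a$ be their median.
> 3. Deactivate every arm whose $\hat\theta_a$ is more than $2r2^{-k}$ below the largest median.
> 4. If one arm remains, stop and recommend it.

**Theorem 5.** *Under Assumption 1, Algorithm 1 is $\delta$-correct. With probability at least $1-\delta$, it recommends $a^*$ after at most*
$$C\sum_{a\ne a^*}\Big(1+\frac V{\Delta_a^2}\Big)\ln\frac{K\ln(e+V/\Delta_a^2)}{\delta}$$
*epochs.*

Both proofs are in Appendix C.

### 4.4 Interpretable Bounds

When the noise is small, $V$ is a spectral quantity. For a distribution $w$ on $\mathcal D$, let $\Sigma_w=\sum_sw_s\,ss^\top$ and
$$\lambda(\mathcal S,w)=\inf\Big\{\int\nabla g^\top\Sigma_w\nabla g:\ g\in C_c^\infty(\operatorname{int}\mathcal S),\ \int g^2=1\Big\}.$$
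This is the bottom of the Dirichlet spectrum of $-\nabla\cdot\Sigma_w\nabla$ on $\mathcal S$.

**Theorem 6.** *If $\mathcal S$ has nonempty interior, then $V$ decreases to $1/(4\max_w\lambda(\mathcal S,w))$ as $\sigma\downarrow0$.*

For $\mathcal S=[-U,U]$, the eigenfunction is a cosine and the limit is $U^2/\pi^2$. This is the constant in the lower bound of Zierahn et al.

For any $\sigma$, a lower bound on $V$ requires only a prior. An upper bound requires only a statistic that responds to an infinitesimal gap.

**Lemma 7.** *Let $(s,\varphi)$ be a random pair, finitely supported and independent of $\varepsilon$, with $s\in\mathcal D$ and $\varphi$ Lipschitz. Suppose that for every $B\in\mathcal S$,*
$$\mathbb E\,\partial_s\varphi(B+\sigma\varepsilon)\ge\alpha>0\qquad\text{and}\qquad\mathbb E\,\varphi(B+\sigma\varepsilon)^2\le\beta.$$
*Then $V\le\beta/\alpha^2$.*

*Proof.* Fix $\nu$ and let $Y\sim q_\nu$. Integration by parts and Cauchy–Schwarz give
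$$\alpha\le-\mathbb E\big[\varphi(Y)\,\partial_s\ln q_\nu(Y)\big]\le\sqrt{\beta\max_sI_s(q_\nu)}.\qquad\blacksquare$$

Theorem 4 converts any such local calculation into an estimator that works for gaps of every size.

**Theorem 8.** *Let $U>0$, and in (b) and (c) let $1\le m\le n-1$. In each of the following cases $V^{\rm ad}\asymp V$.*

*(a) Shifts bounded on average. If $[-U,U]^n\subseteq\mathcal S\subseteq\mathcal S_1$ and all schedules are permitted, then*
$$V\asymp\frac{\sigma^2+U^2}n .$$

*(b) Monotone shifts. If $\mathcal S=\{U\ge B_1\ge\dots\ge B_n\ge-U\}$ and $\mathcal D=\mathcal D_m$, then*
$$V\asymp\frac{\sigma^2}n+\frac1m\bigg(\Big(\frac{\sigma^2U}n\Big)^{2/3}+\frac{U^2}{n^2}\bigg).$$

*(c) Bounded shifts. If $\mathcal S=[-U,U]^n$ and $\mathcal D=\mathcal D_m$, then*
$$V\asymp\frac{\sigma^2}n+\frac{U^2}{m\ln^3(e+\rho)},\qquad\text{where}\quad\rho=\frac{nU^2}{m(\sigma^2+U^2)} .$$

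Theorems 6 and 8 are proved in Appendix D.

Part (a) with $n=1$ recovers the order of the bound of Zierahn et al. for Gaussian noise. For larger $n$, it shows that only the average size of the shifts matters.

Part (b) with unrestricted switching shows that a monotone trend raises the two-arm sample complexity, at constant confidence, from $\sigma^2/\Delta^2$ to only $\sigma^2/\Delta^2+(U/\Delta)^{2/3}$.

Part (c) gives the full trade-off between samples and switches. Randomizing $m$ equal blocks and comparing their averages has variance of order $\sigma^2/n+U^2/m$, which does not vanish as $n$ grows. By contrast, $V\to0$ even for $m=1$. A before-and-after comparison can therefore identify the best arm under any bounded trend fixed in advance, provided that the time of the switch is random.

## 5 Lower bounds

The first bound shows that Theorems 3 and 4 are tight at any constant error probability below $1/2$.

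**Theorem 9.** *In model (1) with $\theta\in\{-h,h\}$, the worst-case error probability of a committed learner is at least $\frac12-\frac h{2\sqrt V}$. The same holds for adaptive learners with $V^{\rm ad}$ in place of $V$.*

With $K$ arms, the class must leave room for the gaps. We assume that $u\mathbf 1\in\mathcal S$ for all $|u|\le U$, as in every example of Theorem 8. Let $\Delta_{\min}$ be the smallest positive gap.

**Theorem 10.** *Let $\delta<1/6$ and $\max_a\Delta_a\le U/2$. Suppose that a $\delta$-correct committed learner stops within $N$ epochs, with probability at least $1-\delta$, on every instance with these gaps.*

*(a) If $\Delta_{\min}^2\le V/8$, then*
$$N\ge\frac V{16\Delta_{\min}^2}\ln\frac1{6\delta}.$$

*(b) There is an $h_0>0$, depending only on $(\mathcal S,\sigma,\mathcal D)$, such that if $\max_a\Delta_a\le h_0$, then*
$$N\ge\frac V{64}\sum_{a\ne a^*}\frac1{\Delta_a^2}\ln\frac1{6\delta}.$$

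The proofs are in Appendix E. For small $\delta$, Algorithm 1 is thus optimal among committed learners up to a universal constant. This holds for two arms at all gaps up to the order of $\min(U,\sqrt V)$, and for any number of arms at small gaps.

## 6 Discussion & Conclusion

Against a convex class of shifts, the least informative prior is a hardest prior, up to universal constants and at every horizon. Finding the optimal rate for a new class or a new scheduling constraint therefore reduces to evaluating (2).

Three questions remain. First, is $V^{\rm ad}\asymp V$ for every convex class, as it is in our examples? Second, for which classes can the estimator of Theorem 4 be computed in polynomial time? Third, what replaces $V$ when the gaps also move, so that equivariance is no longer available?

## References

- K. Bairaktari, M. E. Dahl and K. G. Larsen (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
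- P. J. Bickel (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*.
- S. G. Bobkov, G. P. Chistyakov and F. Götze (2014). Fisher information and the central limit theorem. *Probability Theory and Related Fields*.
- O. Dekel, J. Ding, T. Koren and Y. Peres (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.
- D. L. Donoho (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- E. Even-Dar, S. Mannor and Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- C. Gan (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.
- A. Garivier and E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- G. Glaeser (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*.
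- K. Greenewald, A. Tewari, S. Murphy and P. Klasnja (2017). Action centered contextual bandits. *NeurIPS*.
- C. Harrison and E. Leeman (2026). Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- P. J. Huber (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*.
- B. Jessen and A. Wintner (1935). Distribution functions and the Riemann zeta function. *Transactions of the AMS*.
- N. Kallus (2018). Optimal a priori balance in the design of controlled experiments. *JRSS B*.
- S.-J. Kim (2026). Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969.
- S.-J. Kim, G.-S. Kim and M. Oh (2025). Experimental design for semiparametric bandits. *COLT*.
- A. Krishnamurthy, Z. S. Wu and V. Syrgkanis (2018). Semiparametric contextual bandits. *ICML*.
- D. Lanzenberger and U. Maurer (2020). Coupling of random systems. *TCC*.
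- D. R. McDonald (1979). On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*.
- M. Talagrand (1994). The small ball problem for the Brownian sheet. *Annals of Probability*.
- C.-F. Wu (1981). On the robustness and efficiency of some randomized designs. *Annals of Statistics*.
- L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou and D. van der Hoeven (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

## Appendix A: Linear Estimators Fail - Details

*Proof of Lemma 1.* Let the $B_t$ be independent Cauchy variables of scale $\gamma=U/(4\ln(1+144n^2))$. Since $\|v\|_1\ge\langle v,s\rangle=1$, the variable $\langle v,B\rangle$ is, given $v$, Cauchy of scale at least $\gamma$. It puts mass at most $1/2$ on any interval of length $2\gamma$. So the error $\langle v,B+\sigma\varepsilon\rangle$ has size at least $\gamma$ with probability at least $1/2$.

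The probability that some $|B_t|$ exceeds $12n\gamma$ is at most $1/12$. Moreover,
$$\mathbb E\big[|B_t|;\ |B_t|\le12n\gamma\big]=\frac\gamma\pi\ln(1+144n^2)\le\frac U{12}.$$
By Markov's inequality, $B\in\mathcal S_1$ with probability at least $5/6$. Hence, with probability at least $1/3$, we have both $B\in\mathcal S_1$ and error at least $\gamma$. Averaging gives a fixed $B\in\mathcal S_1$ as claimed. ∎

## Appendix B: Upper Bound - Smoothing - Details

*Proof of Lemma 2.* Rescaling $\mathcal S$ and $\sigma$, we may assume $r=1$. Write $Y=B+\sigma\varepsilon$.

**Step 1: a new prior.** Let $M=\lceil200/\delta\rceil$. Take independent copies $Y_{jk}$ of $Y$, for $j\ge0$ and $1\le k\le M(j+1)$. Put
$$W=\sum_{j,k}2^{-j}Y_{jk}+G,$$
where $G$ is an independent centred isotropic Gaussian vector.

The weights sum to $4M$, and their squares sum to less than $(4M)^2$. We can therefore choose a positive variance for $G$ such that $W/(4M)=B'+\sigma\varepsilon'$. Here $\varepsilon'$ is standard normal, and $B'$ is independent of it and is a convex combination of points of $\mathcal S$. As $\mathcal S$ is compact and convex, $B'\in\mathcal S$.

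Let $Q$ be the density of $W$. We show that $I_s(Q)\le6400$ for every $s\in\mathcal D$, and that the same bound holds for every policy in the non-anticipating case. Dividing $W$ by $4M$ multiplies the information by $(4M)^2$, so this proves the lemma.

**Step 2: signs at every scale.** Fix $s$. By (3), we may write $Y_{jk}=H_{jk}+\zeta_{jk}L_{jk}s$ with independent triples. Jensen's inequality bounds $\mathbb E\|H_s\|$ and $\mathbb E\|L_ss\|$ by $\mathbb E\|Y\|$, so all series below converge absolutely almost surely.

For $i\ge0$, say that $(j,k)$ lies in *band* $i$ if $|L_{jk}|\ge1$ and $2^{-j}|L_{jk}|\in[2^{-i},2^{1-i})$. The number $N_i$ of such pairs is a sum of independent indicators, and
$$\mathbb EN_i=\sum_{l\ge0}M(i+l+1)\,\mathbb P\big(2^l\le|L_s|<2^{l+1}\big)\ge200(i+1).$$
The Chernoff bound gives $\mathbb P(N_i<100(i+1))\le e^{-25(i+1)}$.

Let $i_0\ge0$ be the least index such that $N_i\ge100(i+1)$ for all $i\ge i_0$. It is finite by Borel–Cantelli, and $\mathbb P(i_0=i)\le e^{-25i}$. Hence $\mathbb E4^{i_0}\le2$.

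For each $l\ge0$, select the first $100(l+1)$ pairs of band $i_0+l$, in lexicographic order. Let $R$ be the sum of $2^{-j}\zeta_{jk}L_{jk}$ over all selected pairs. The selection depends only on $\mathbf L=(L_{jk})$. Given $\mathbf L$, we therefore have
$$W=F_s+Rs\qquad\text{with }F_s\text{ independent of }R.$$
Since $F_s$ contains the summand $G$, it has a smooth conditional density $g_s$, with deterministic bounds on $g_s$ and its gradient.

**Step 3: $R$ is smooth.** Condition on $\mathbf L$. The variable $R'=2^{i_0}R$ is a sum of independent fair signs with coefficients. For each $l\ge0$, exactly $100(l+1)$ coefficients have size in $[2^{-l},2^{1-l})$. In particular $|R'|\le800$.

Let $\chi$ be the characteristic function of $R'$, which is a product of cosines. If $2^{l-2}\le|\omega|<2^{l-1}$, then $100(l+1)$ of these cosines have arguments of size in $[1/4,1)$. So
$$|\chi(\omega)|\le\cos(1/4)^{100(l+1)}\le16^{-(l+1)}.$$
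It follows that $\int\omega^2|\chi(\omega)|\,d\omega\le1$. By Fourier inversion, $R'$ has a $C^2$ density $\tilde p$ with $|\tilde p''|\le1$.

For all $u$ and $z$,
$$0\le\tilde p(u+z)\le\tilde p(u)+z\tilde p'(u)+z^2/2.$$
Taking $z=-\tilde p'(u)$ gives Glaeser's inequality $(\tilde p')^2\le2\tilde p$. Integrating over $[-800,800]$ yields $\int(\tilde p')^2/\tilde p\le3200$, where $0/0=0$. The conditional density $p$ of $R$ thus satisfies
$$\mathbb E\int\frac{(p')^2}p\le3200\;\mathbb E4^{i_0}\le6400. \tag{4}$$

**Step 4: schedules.** With expectations over $\mathbf L$, we have
$$Q(x)=\mathbb E\int p(u)\,g_s(x-us)\,du,\qquad\partial_sQ(x)=\mathbb E\int p'(u)\,g_s(x-us)\,du.$$
The second identity follows by differentiating the first and integrating by parts in $u$. By Cauchy–Schwarz,
$$\frac{(\partial_sQ(x))^2}{Q(x)}\le\mathbb E\int\frac{p'(u)^2}{p(u)}\,g_s(x-us)\,du. \tag{5}$$
Integrating over $x$ and using (4) gives $I_s(Q)\le6400$.

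**Step 5: policies.** Suppose that the representations are non-anticipating. Then the law of $\mathbf L$ does not depend on $s$, and $p$ is the same function of $\mathbf L$ for all $s$. Given $\mathbf L$, and for fixed $u$, the law of the first $t$ coordinates of $F_s+us$ depends only on $s_1,\dots,s_t$. We claim that every policy satisfies
$$\sum_{s\in\mathcal D}\int_{\{x:\,s(x)=s\}}g_s(x-us)\,dx=1. \tag{6}$$

For a prefix $(s_1,\dots,s_t)$ of a schedule $s\in\mathcal D$, consider the probability that the policy, applied to $F_s+us$, produces that prefix. Let $P_t$ be the sum of these probabilities over all prefixes of length $t$. Each event involves only the first $t-1$ coordinates, whose law depends only on $s_1,\dots,s_{t-1}$. Summing over $s_t$ therefore gives $P_t=P_{t-1}$. Hence $P_n=P_0=1$, which is (6).

Now integrate (5) over $\{x:s(x)=s\}$ and sum over $s$. By (6) and (4), $I_{s(\cdot)}(Q)\le6400$. ∎

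## Appendix C: Upper Bound - Known and Unknown Gaps - Details

We use the following form of the minimax theorem.

**Fact.** Let $\mathcal R$ be a nonempty set of continuous functions on a compact metric space. Either some finite convex combination of them is everywhere less than $\delta$, or there is a probability measure under which every member of $\mathcal R$ has integral at least $\delta$.

This follows by separating the convex hull of $\mathcal R$ from the open convex set $\{g:\max g<\delta\}$ and applying the Riesz representation theorem. Our risk functions are continuous in $B$, because the law of $B+\sigma\varepsilon$ is continuous in total variation.

For a policy $s(\cdot)$, the map $x\mapsto x-\theta s(x)$ is a bijection, as one sees by solving for the coordinates in order. It is a translation on each of finitely many pieces, so it preserves Lebesgue measure. When $B\sim\nu$, the observation $X$ therefore has density
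$$x\mapsto q_\nu(x-\theta s(x)). \tag{7}$$

*Proof of Theorem 3.* Suppose that no randomized choice of policy and decision rule has error at most $\delta$ everywhere on $\{-h,h\}\times\mathcal S$. By the Fact, some prior on this set gives Bayes error at least $\delta$ under every policy.

Let $\nu$ be the marginal of this prior on $\mathcal S$, and put $q=q_\nu$. The two parts of the prior, for $\theta=h$ and $\theta=-h$, are each dominated by $\nu$. By (7), every policy then satisfies
$$\int o_{s(x)}(x)\,dx\ge\delta,\qquad\text{where}\quad o_s(x)=\min\{q(x-hs),\,q(x+hs)\}. \tag{8}$$

Set $v_n(s,x)=o_s(x)$. For $t=n,\dots,1$, define
$$u_t(s_{\le t},x_{<t})=\int v_t(s_{\le t},x_{\le t})\,dx_t,\qquad v_{t-1}(s_{<t},x_{<t})=\min_{s_t}u_t(s_{\le t},x_{<t}).$$
The minimum is over those $s_t$ for which $s_{\le t}$ is a prefix of a member of $\mathcal D$. All these functions are positive and finite. For the policy that attains the minima, the integral in (8) equals $v_0$. So $v_0\ge\delta$.

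Let $g_s=\prod_{t=1}^nv_t/u_t$. The $t$-th factor is a probability density in $x_t$ that depends only on $s_{\le t}$ and $x_{<t}$. Thus $g_s$ is a probability density whose marginal on the first $t$ coordinates depends only on $s_{\le t}$. Moreover,
$$\delta g_s\le v_0\,g_s=o_s\prod_{t=1}^n\frac{v_{t-1}}{u_t}\le o_s .$$
Hence $q(x)\ge\delta g_s(x\pm hs)$ for both signs, and we may write
$$q(x)=\delta\,\frac{g_s(x-hs)+g_s(x+hs)}2+(1-\delta)\,\tilde g_s(x)$$
for a probability density $\tilde g_s$. Since $q$ does not depend on $s$, the marginal of $\tilde g_s$ on the first $t$ coordinates also depends only on $s_{\le t}$.

With probability $\delta$, let $L_s=h$ and $H_s\sim g_s$. Otherwise let $L_s=0$ and $H_s\sim\tilde g_s$. These are non-anticipating representations (3) with $r=h$. Lemma 2 gives $V^{\rm ad}\ge c\delta^2h^2$, which contradicts the assumption on $h$ once $C>c^{-1/2}$. ∎

*Proof of Theorem 4.* For equivariant $f$, the error $f(X)-\theta=f(B+\sigma\varepsilon)$ does not depend on $\theta$. Let $r=C\sqrt V/\delta$ and suppose that the theorem fails. By the Fact, there is a prior such that $Y=B+\sigma\varepsilon$ satisfies
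$$\mathbb P(|f(Y)|>r)\ge\delta$$
for every $s\in\mathcal D$ and every $f$ equivariant along $s$.

Fix $s$ and write $Y=Y^\perp+\xi s$ with $Y^\perp\perp s$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y^\perp$. We can realize it as $\xi'=\psi(Y^\perp,\omega)$, with $\psi$ measurable and $\omega$ an independent uniform variable.

For each $\omega$, the function $y\mapsto\langle y,s\rangle/n-\psi(y^\perp,\omega)$ is equivariant along $s$. Averaging over $\omega$ gives $\mathbb P(|\xi-\xi'|>r)\ge\delta$. Put
$$H_s=Y^\perp+\frac{\xi+\xi'}2\,s,\qquad L_s=\frac{\xi-\xi'}2 .$$
Both $H_s+L_ss$ and $H_s-L_ss$ have the law of $Y$. So $Y$ is $(r/2,\delta)$-ambiguous, and Lemma 2 gives $V\ge c\delta^2r^2/4$. This is a contradiction once $C>2c^{-1/2}$. ∎

*Proof of Theorem 5.* Let $\theta_a=(\Delta_1-\Delta_a)/2$. In a duel of arm $a$, we have $X=\bar B+\zeta\theta_as+\sigma\varepsilon$, where $\bar B$ is the average of the two sequences of means. By convexity $\bar B\in\mathcal S$. By equivariance, the output is
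$$\theta_a+\zeta f(\bar B+\sigma\varepsilon)+\eta .$$

Condition on the past and on $\bar B$. The output is symmetric around $\theta_a$. We have $|f(\bar B+\sigma\varepsilon)|\le r$ with probability at least $1/2$, so the output has density at least $1/(8r)$ on $[\theta_a-r,\theta_a+r]$. It therefore exceeds $\theta_a+r2^{-k}$ with conditional probability at most $1/2-2^{-k}/8$, and likewise on the other side.

By the Azuma–Hoeffding inequality, the median of phase $k$ satisfies
$$\mathbb P\big(|\hat\theta_a-\theta_a|>r2^{-k}\big)\le2\exp(-N_k4^{-k}/32)\le\frac\delta{2K(k+1)^2}.$$
A union bound shows that all medians are this accurate with probability at least $1-\delta$.

On that event $a^*$ is never deactivated. Any other arm $a$ is deactivated by the first phase with $4r2^{-k}<\Delta_a/2$, and in that phase $4^k\lesssim1+V/\Delta_a^2$. Summing $N_k$ up to this phase gives the term for $a$ in the theorem. The best arm receives as many duels as the last arm to be deactivated. ∎

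## Appendix D: Upper Bound - Interpretable Bounds - Details

*Proof of Theorem 6.* Extend $I_s$ to all probability laws by the usual variational formula
$$I_s(P)=\sup_{\varphi\in C_c^\infty}\mathbb E_P\big[2\partial_s\varphi-\varphi^2\big].$$
For a density $g^2$ with $g$ in the Sobolev space $H^1$, this equals $4\int(\partial_sg)^2$, in agreement with Section 2. The formula shows that $I_s$ is convex, translation invariant and weakly lower semicontinuous. In particular, convolution does not increase it.

Let $J=\inf_\nu\max_sI_s(\nu)$, over priors on $\mathcal S$. As $\sigma$ decreases, $1/V$ increases and stays at most $J$. Nearly optimal priors have a weakly convergent subsequence, so lower semicontinuity gives $1/V\to J$.

The vectors in $\mathbb R^{\mathcal D}$ that dominate $(I_s(\nu))_s$ for some $\nu$ form a nonempty convex set. By the separating hyperplane theorem,
$$J=\max_w\inf_\nu\sum_sw_sI_s(\nu),$$
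where the infimum is over priors with all $I_s(\nu)$ finite.

It remains to show that this infimum equals $4\lambda(\mathcal S,w)$. Priors with density $g^2$ show that it is at most $4\lambda(\mathcal S,w)$. Conversely, contract any $\nu$ towards an interior point by a factor $1-\epsilon$, and convolve with a narrow smooth kernel. This gives a smooth density $q$ with compact support in $\operatorname{int}\mathcal S$ and $I_s(q)\le I_s(\nu)/(1-\epsilon)^2$. By Glaeser's inequality $\sqrt q$ is Lipschitz, so it is an $H^1$ limit of functions in $C_c^\infty(\operatorname{int}\mathcal S)$. Hence $\sum_sw_sI_s(q)\ge4\lambda(\mathcal S,w)$. Let $\epsilon\to0$. ∎

For Theorem 8, we bound $V^{\rm ad}$ from below and $V$ from above. The lower bounds use the raised cosine density $\kappa^{-1}\cos^2(\pi u/2\kappa)$ on $[-\kappa,\kappa]$, whose Fisher information is $\pi^2/\kappa^2$.

Cut the epoch into *cells* of $b$ consecutive rounds, the last possibly shorter. Each cell $k$ either is a *root* or has an earlier cell $k^-$ as its parent. Let the shift on cell $k$ be $z_k=z_{k^-}+\xi_k$. Here the $\xi_k$ are independent, each has a raised cosine law on a fixed interval of half-width $\kappa$, and $z_{k^-}$ is a constant for roots. Let $\bar s_k$ be the first entry of $s$ in cell $k$, with $\bar s_{k^-}=0$ for roots.

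**Lemma 11.** *Under this prior, every policy with values in $\mathcal D_m$ has information at most*
$$\frac{\pi^2}{\kappa^2}\max_{s\in\mathcal D_m}\sum_k(\bar s_k-\bar s_{k^-})^2+\frac{4m(b-1)}{\sigma^2}.$$

*Proof.* By (7), the information of a policy is the Fisher information of $X$ about $\theta$ at $\theta=0$. Adding the variables $O_k=z_k+\theta\bar s_k$ to the data can only increase it. We have
$$O_k=O_{k^-}+\theta(\bar s_k-\bar s_{k^-})+\xi_k,\qquad X_t=O_k+\theta(s_t-\bar s_k)+\sigma\varepsilon_t\quad(t\text{ in cell }k).$$
By the chain rule, the augmented data have information
$$\mathbb E\Big[\frac{\pi^2}{\kappa^2}\sum_k(\bar s_k-\bar s_{k^-})^2+\frac1{\sigma^2}\sum_k\sum_{t\text{ in cell }k}(s_t-\bar s_k)^2\Big].$$
At most $m$ cells contain a switch, and each contributes at most $4(b-1)$ to the double sum. ∎

In each part below, the bound $V^{\rm ad}\ge\sigma^2/n$ comes from Section 2, and $Y=B+\sigma\varepsilon$. We write $[x]_r$ for $x$ clipped to $[-r,r]$.

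*Proof of Theorem 8(a).* Apply Lemma 11 with $m=n-1$, $b=1$, $\kappa=U$ and every cell a root. This gives $V^{\rm ad}\ge U^2/(\pi^2n)$.

For the upper bound, draw $s$ uniformly and let $\varphi(y)=\sum_ts_t[y_t]_r$ with $r=2(U+\sigma)$. Then $\mathbb E\varphi^2\le nr^2$. By Markov's inequality, $\mathbb E\partial_s\varphi=\sum_t\mathbb P(|Y_t|<r)\ge n/2$. Lemma 7 gives $V\le16(U+\sigma)^2/n$. ∎

*Proof of Theorem 8(b).* Let $b=1+\lfloor(\sigma n/U)^{2/3}\rfloor$ and $\gamma=Ub/n$. The claim is that both quantities have order $\sigma^2/n+\gamma^2/m$. The choice of $b$ ensures
$$\sigma^2/b\le\gamma^2\qquad\text{and}\qquad(b-1)\gamma^2\le4\sigma^2.$$

*Lower bound.* If $b>n$, then $\gamma^2\le4\sigma^2/n$ and there is nothing more to prove. Otherwise there are at most $2n/b$ cells. Let each cell be the parent of the next, start from the constant $U$, and draw the increments on $[-\gamma,0]$. The resulting shift lies in $\mathcal S$. Lemma 11 bounds the information by
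$$\frac{4\pi^2(4m+1)}{\gamma^2}+\frac{4m(b-1)}{\sigma^2}\lesssim\frac m{\gamma^2}.$$

*Upper bound.* Form $k=\lceil m/2\rceil$ consecutive blocks of length $n'=\lfloor n/k\rfloor\ge2$. Each block contains $l=\lfloor n'/b'\rfloor\ge2$ consecutive cells of length $b'=\min(b,\lfloor n'/2\rfloor)$.

In block $i$, draw a fair sign $\zeta_i$ and a uniformly random boundary between two of these cells. Play $-\zeta_i$ before the boundary and $\zeta_i$ after it. Rounds after the last block repeat the last sign. This uses at most $2k-1\le m$ switches.

Let $D_i(y)$ be the average of $y$ on the cell after the boundary, minus its average on the cell before. By monotonicity,
$$\frac1k\sum_i\mathbb E|D_i(Y)|\le\frac{2U}{k(l-1)}+\sigma\sqrt{2/b'}=:\frac r2 .$$
For $\varphi=\sum_i\zeta_i[D_i]_r$, we get $\mathbb E\varphi^2\le kr^2$ and $\mathbb E\partial_s\varphi=2\sum_i\mathbb P(|D_i(Y)|<r)\ge k$. Lemma 7 gives $V\le r^2/k$. Finally, $r\lesssim\gamma+\sigma\sqrt{m/n}$. ∎

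*Proof of Theorem 8(c).* *Lower bound.* Let $b=1+\lfloor\sigma^2/U^2\rfloor$, and let $d$ be the least positive integer with $2^d\ge n/(mb)$. Since $n/(mb)\le2\rho$, we have $d\lesssim\ln(e+\rho)$.

Split the cells into at most $m$ consecutive groups of at most $2^d$ cells, and number each group from $0$. Following Dekel et al. (2014), let cell $0$ be a root, and obtain $k^-$ from $k$ by clearing its lowest binary one. Each shift is a sum of at most $d+1$ increments. With root constant $0$ and centred increments of half-width $\kappa=U/(d+1)$, the shifts lie in $[-U,U]$.

Among cells with the same lowest binary one, the intervals $(k^-,k]$ are disjoint. So each switch separates the first rounds of $k^-$ and $k$ for at most $d$ cells $k$. Counting the roots as well,
$$\sum_k(\bar s_k-\bar s_{k^-})^2\le4md+m.$$
Lemma 11 now bounds the information by $Cmd^3/U^2$.

*Upper bound for $\rho<9$.* Split the epoch into $m$ blocks of length at least $n/(2m)$, and play an independent fair sign $\zeta_i$ on block $i$. Let $\varphi(y)=\sum_i\zeta_i\bar y_i$, where $\bar y_i$ is the block average. Then $\partial_s\varphi=m$ and $\mathbb E\varphi^2\le m(U^2+2m\sigma^2/n)$. Lemma 7 gives $V\le U^2/m+2\sigma^2/n$, which suffices.

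*Upper bound for $\rho\ge9$.* Now put
$$d=\lfloor\tfrac12\log_3\rho\rfloor,\qquad k=\lceil m/2\rceil,\qquad b=\Big\lfloor\frac n{k3^d}\Big\rfloor\ge\frac n{2m\sqrt\rho}.$$
Form $k$ consecutive blocks, each made of $3^d$ cells of length $b$. The noise in a cell average has variance $\sigma^2/b\le2U^2/3^d$. The expected range of the cell averages of $Y$ within a block is therefore at most
$$2U+2\sqrt{4U^2\ln(3^d)/3^d}\le5U.$$

In each block, independently choose a uniformly random cell $\tau$. Play $-1$ before $\tau$ and $+1$ from $\tau$ onwards. Play $+1$ after the last block. This uses at most $2k-1\le m$ switches.

View the cells of a block as the leaves of a ternary tree, in time order. Let $i_1,\dots,i_d\in\{1,2,3\}$ describe the path from the root to $\tau$. At level $j$, consider the node of depth $j-1$ on this path. Let $M_1,M_2,M_3$ be the largest cell averages below its three children, and let $M=\max_iM_i$. With $r=270U/d$ and indices modulo 3, define
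$$N_i=\min(M-M_i,\,r),\qquad g_j=N_{i_j-1}-N_{i_j+1}.$$
Let $\varphi$ be the sum of the $g_j$ over all levels and blocks. It is Lipschitz in $y$.

*Second moment.* Given $Y$ and $i_1,\dots,i_{j-1}$, the index $i_j$ is uniform, and the three possible values of $g_j$ sum to zero. Given $Y$, the $g_j$ are thus martingale differences bounded by $r$, and the blocks are independent. Hence $\mathbb E\varphi^2\le kdr^2$.

*Derivative.* Call level $j$ *good* if $M-M_i<r$ for all three children, and *bad* otherwise. At a good level, $g_j=M_{i_j+1}-M_{i_j-1}$ in a neighbourhood of $Y$. If $i_j=2$, these two children lie on opposite sides of the switch, and $\partial_sg_j=2$. Otherwise they lie on the same side, and $\partial_sg_j=0$. At any level $|\partial_sg_j|\le4$, because each maximum changes at rate at most one. Therefore
$$\partial_sg_j\ge2\cdot\mathbb I\{i_j=2\}-6\cdot\mathbb I\{j\text{ is bad}\}.$$

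At a bad level, the maximum below the current node drops by at least $r$ with conditional probability at least $1/3$. The drops along the path are nonnegative, and their sum is at most the range of the block. So the expected number of bad levels in a block is at most $15U/r=d/18$. It follows that
$$\mathbb E\partial_s\varphi\ge k\Big(\frac{2d}3-\frac d3\Big)=\frac{kd}3 .$$
Lemma 7 gives $V\le9r^2/(kd)\lesssim U^2/(md^3)$. Since $d\asymp\ln(e+\rho)$, this completes the proof. ∎

## Appendix E: Lower Bounds - Details

*Proof of Theorem 9.* Let $\nu$ be a prior under which every policy has information at most $J$. Fix a policy, and let $p_\theta$ be the density (7). The substitution $y=x-\theta s(x)$ preserves Lebesgue measure, and $s(x)$ is again a policy when written as a function of $y$. By Cauchy–Schwarz, $\int|\partial_\theta p_\theta|\le\sqrt J$ for every $\theta$.

So the total variation distance between $p_{-h}$ and $p_h$ is at most $h\sqrt J$. Under a uniform sign of $\theta$, every decision rule errs with probability at least $(1-h\sqrt J)/2$. Average over the learner's randomization and let $J\downarrow1/V^{\rm ad}$. The same argument with constant policies gives the bound with $V$. ∎

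*Proof of Theorem 10.* Choose $\nu$ with $\max_sI_s(q_\nu)\le2/V$. In each epoch, independently draw $B\sim\nu$ and use the shift $B/2$. Let $q$ be the density of $B/2+\sigma\varepsilon$. In law, this vector is $(B+\sigma\varepsilon)/2$ plus independent noise, so $I_s(q)\le8/V$ for all $s\in\mathcal D$.

Under $\mathbb P_0$, each arm $a$ has means $B/2-\Delta_a\mathbf 1$. For $a\ne a^*$, the alternative $\mathbb P_a$ changes the means of arm $a$ to $B/2+\Delta_a\mathbf 1$, which makes it the best arm. All these sequences lie in $\mathcal S$, by convexity and because $\Delta_a\le U/2$.

Run the learner for exactly $N$ epochs, continuing with arm 1 if it stops earlier. Let $E$ be the event that it has stopped and recommended $a^*$. Then $\mathbb P_0(E)\ge1-2\delta$ and $\mathbb P_a(E)\le\delta$.

For a permitted schedule, let $u_a\in\{0,1\}^n$ indicate the rounds in which $a$ is played. Under $\mathbb P_a$, the observation of that epoch is translated by $2\Delta_au_a$. The map $u\mapsto I_u(q)$ is a quadratic form, and $\sum_a\zeta_au_a\in\mathcal D$ for all signs $\zeta_a$. Averaging over independent fair signs gives
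$$\sum_aI_{u_a}(q)\le8/V. \tag{9}$$

(a) Let $a$ have gap $\Delta_{\min}$. For all $h$ and $u$,
$$\big\|\sqrt q-\sqrt{q(\cdot-hu)}\big\|_2^2\le h^2\|\partial_u\sqrt q\|_2^2=h^2I_u(q)/4.$$
Given any history and schedule, the Hellinger affinity of one epoch is therefore at least $1-4\Delta_{\min}^2/V\ge e^{-8\Delta_{\min}^2/V}$. By induction, the affinity of $N$ epochs is at least $e^{-8N\Delta_{\min}^2/V}$. Cauchy–Schwarz on $E$ and on its complement bounds the affinity above by $\sqrt\delta+\sqrt{2\delta}\le\sqrt{6\delta}$. Rearranging proves (a).

(b) The function $\ln q$ is a quadratic plus the cumulant generating function of a compactly supported law, so its third derivatives are bounded. Taylor's theorem gives
$$\mathrm{KL}\big(q\,\|\,q(\cdot-hu)\big)=\tfrac12h^2I_u(q)+O(|h|^3).$$
There are finitely many $u\in\{0,1\}^n$, and $I_u(q)>0$ for $u\ne0$. Hence there is an $h_0>0$ such that this divergence is at most $h^2I_u(q)$ for all such $u$ and all $|h|\le2h_0$.

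Let $u_{i,a}$ be the indicator vector of arm $a$ in epoch $i$. As in Garivier and Kaufmann (2016), data processing and the chain rule give
$$\tfrac12\ln\tfrac1{6\delta}\le(1-2\delta)\ln\tfrac1\delta-\ln2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta_a^2\;\mathbb E_0\sum_{i=1}^NI_{u_{i,a}}(q).$$
Divide by $4\Delta_a^2$, sum over $a\ne a^*$, and apply (9). This yields
$$\frac18\sum_{a\ne a^*}\frac1{\Delta_a^2}\ln\frac1{6\delta}\le\frac{8N}V,$$
which is (b). ∎
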